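# The Limits of Root-$n$ Estimation in Distribution Regression with Censored Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fernández-Val and Hong (2025) estimate a sample selection model with a censored selection rule at the root-$n$ rate on compact subsets of the support. We determine when this rate extends to the entire latent outcome distribution. Suppose that there are no covariates, that a binary instrument satisfies their exclusion restrictions, and that sorting at the reference threshold is bounded in absolute value by $r<1$. Let $p_0$ be the smaller of the two probabilities of exceeding that threshold. Uniform root-$n$ estimation in Kolmogorov distance is possible if and only if $r^2<1/2$, or $r^2=1/2$ and $p_0>1/2$. We find the minimax rate up to constants in every case. For $r^2>1/2$ it is $n^{-(1-r^2)}$ times an explicit subpolynomial factor. One trimmed estimator attains all these rates without knowing $r$. It uses only a dichotomized selection variable, so observing the censored variable does not improve the rate. With bounded covariates, linear indices and a binary instrument with overlap, the minimax exponent is still $\min(1/2,1-r^2)$.

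## 1 Introduction

Selection corrections are used to recover the distribution of offered wages from the wages of those who work. Chernozhukov, Fernández-Val and Luo (2025) (CFL) showed that a binary instrument identifies this distribution if it affects neither the offered wage nor the sorting parameter, a local correlation between wage and participation. Fernández-Val and Hong (2025) (FH) extended the approach to censored selection rules, such as work hours, with the sorting exclusion imposed at one reference level $s_0$. The root-$n$ theory of FH covers compact subsets of the support. They remark that this restriction can be removed by placing structure on the parameters in the tails.

This paper finds out how far that theory can be extended. The question matters because the mean offered wage, and statements about the whole distribution, depend on the tails. Without selection, the empirical distribution function converges at the root-$n$ rate on the entire line. With selection, a part of the population much larger than $n^{-1/2}$ can be almost absent from a sample of $n$ people's wages.

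We first study the model of FH with a binary instrument and no covariates. The only added condition is that sorting at $s_0$ is at most $r\in(0,1)$ in absolute value. Let $p_0$ be the probability of working more than $s_0$ hours in the instrument group where it is lower, and put

$$
\delta_n=n^{-(1-r^2)}\,(\log n)^{3/2-2r^2}\exp\Big\{-r\,\Phi^{-1}(p_0)\sqrt{2(1-r^2)\log n}\Big\}. \tag{1}
$$

Our main result is that the minimax rate $\varepsilon_n$ for the latent distribution, in Kolmogorov distance, is as follows.

| Regime | Condition | $\varepsilon_n$ |
|---|---|---|
| Regular | $r^2<1/2$, or $r^2=1/2$ and $p_0>1/2$ | $n^{-1/2}$ |
| Critical | $r^2=1/2$ and $p_0\le 1/2$ | $\delta_n\sqrt{\log\log n}$ |
| Strong sorting | $r^2>1/2$ | $\delta_n$ |

For example, the polynomial part of the rate is $n^{-0.36}$ at $r=0.8$ and $n^{-0.19}$ at $r=0.9$.

The lower bound allows the estimator to use exact work hours and to know their distribution. It survives when the sorting exclusion is imposed at every level above $s_0$. The upper bound needs only the indicator of working more than $s_0$ hours. It rests on a global stability property: the probit of the latent distribution is a Lipschitz function of the logits of the two observed distributions.

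We obtain three further results. In the regular regime, a functional central limit theorem holds on the entire line. Among laws with suitably light tails, the mean offered wage is root-$n$ estimable exactly in the regular regime. Finally, the exponent $\min(1/2,1-r^2)$ also governs the linear-index model of FH with bounded covariates and a binary instrument with overlap. Knowing the selection and sorting equations does not improve that exponent.

**Literature Review.** The closest papers are CFL, FH, Chen, Liu and Zhang (2025), and Chernozhukov, Fernández-Val, Han and Wüthrich (2024). They develop identification and inference from the local Gaussian representation. We are not aware of minimax results for these models. Our stability lemma quantifies the Jacobian argument used for identification by Han and Vytlacil (2017) and CFL.

Slow rates are familiar when identification comes from an instrument that drives the selection probability to one; see Chamberlain (1986), Andrews and Schafgans (1998) and Goh (2018). Khan and Tamer (2010) relate such rates to relative tail thickness and to moments of inverse weights. That idea also explains our boundary. In the Gaussian selection model with correlation $r$, the regular regime is where the inverse of the selection probability given the latent wage has a finite mean. Here, however, the instrument is binary and the selection probability given the wage is an unknown function. Song (2026) derives slow minimax rates for slopes in the parametric Gaussian model. Those arise from weak selection, whereas ours arise from strong sorting.

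**Outline.** Section 2 gives the stability result. Section 3 presents the estimator and the rates. Section 4 adds covariates, and Section 5 concludes. The supplementary material (SM) contains the proofs.

## 2 Stable Identification under Censored Selection

### 2.1 Local Gaussian Representation

Let $Y^*$ be the latent outcome, $S^*$ the latent selection variable, and $Z\in\{0,1\}$ an instrument. We observe $Z$, $S=\max(S^*,0)$, and $Y=Y^*$ if $S>0$. Write $\Phi$ and $\phi$ for the standard normal distribution and density, and $\Phi_2(\cdot,\cdot;\rho)$ for the standard bivariate normal distribution with correlation $\rho$. By Lemma 2.1 of CFL, any joint distribution can be written as

$$
\Pr(S^*\le s,Y^*\le y\mid Z=z)=\Phi_2(\mu_z(s),\nu_z(y);\rho_z(s,y)),
$$

where $\Phi(\mu_z)$ and $\Phi(\nu_z)$ are the marginal distributions. The *sorting parameter* $\rho_z(s,y)\in[-1,1]$ is unique where $\mu_z(s)$ and $\nu_z(y)$ are finite.

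Fix $s_0\ge0$, and let $D=1(S>s_0)$, $p_z=\Pr(D=1\mid Z=z)$ and $a_z=\Phi^{-1}(p_z)$. We use the identifying assumption of FH.

**Assumption 1 (Exclusion Restrictions).**

1. $\pi_z:=\Pr(Z=z)>0$ for both $z$, and $0<p_0<p_1<1$.
2. $\nu_0(y)=\nu_1(y)=:\nu(y)$ for all $y$.
3. $\rho_0(s_0,y)=\rho_1(s_0,y)=:\rho(y)$ whenever $\nu(y)$ is finite.

The target is $F(y)=\Pr(Y^*\le y)=\Phi(\nu(y))$. It is related to the data by

$$
\begin{aligned}
G_z(y)&:=\Pr(D=1,Y\le y\mid Z=z)=\Phi_2(a_z,\nu(y);-\rho(y)),\\
\bar G_z(y)&:=\Pr(D=1,Y> y\mid Z=z)=\Phi_2(a_z,-\nu(y);\rho(y)).
\end{aligned} \tag{2}
$$

### 2.2 A Lipschitz Inverse

Regard $G_z$ and $\bar G_z$ as functions of $(a,\nu,\rho)$, where $a=(a_0,a_1)$. Let $\ell(a,\nu,\rho)$ be the vector of the two observed logits $\log(G_z/\bar G_z)$.

We define an inverse on all of $\mathbb R^2$, because sample logits need not be compatible with the model. Given $l=(l_0,l_1)$, put $g_z=\Phi(a_z)/(1+e^{-l_z})$ and

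$$
N_a(l)=\begin{cases}
\Phi^{-1}(g_0), & g_1-g_0\le 0,\\
\text{the }\nu\text{ in the solution }(\nu,\rho)\text{ of }\ell(a,\nu,\rho)=l, & 0<g_1-g_0<p_1-p_0,\\
\Phi^{-1}(1-p_0+g_0), & g_1-g_0\ge p_1-p_0.
\end{cases}
$$

**Lemma 1 (Global Stability).** *Let $\mathcal A$ be a compact subset of $\{a:a_0<a_1\}$.*

*(a) The solution in the middle case exists and is unique. There is a constant $C$, depending only on $\mathcal A$, such that $|N_a(l)-N_a(l')|\le C\|l-l'\|$ for all $a\in\mathcal A$ and $l,l'\in\mathbb R^2$.*

*(b) For each $r<1$ there is a constant $C$ such that, for $a,a'\in\mathcal A$, $\nu\in\mathbb R$, $|\rho|\le r$ and $l'\in\mathbb R^2$,*

$$
|N_{a'}(l')-\nu|\le C\big\{\|l'-\ell(a,\nu,\rho)\|+(1+|\nu|)\|a'-a\|\big\}.
$$

The constant in (a) does not deteriorate in the tails or as $|\rho|\to1$. Precision is lost only because the logits themselves are hard to estimate where few wages are observed.

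## 3 Distribution Regression on the Entire Support

### 3.1 Model

Fix $s_0$, $\pi_0$, $p_0$, $p_1$ and $r\in(0,1)$. Let $\mathcal P_r$ be the class of laws of $(S^*,Y^*,Z)$ that satisfy Assumption 1 with these values and have $|\rho(y)|\le r$ whenever $\nu(y)$ is finite. No smoothness is imposed, and $Y^*$ may have atoms. The data are $n$ independent copies of $(S,Y,Z)$.

For a given loss and class, an estimator *attains* the rate $\varepsilon_n$ if

$$
\lim_{K\to\infty}\limsup_{n}\,\sup_P\,\Pr\nolimits_P(\text{loss}>K\varepsilon_n)=0 .
$$

The rate is a *lower bound* if, for some $c>0$,

$$
\liminf_n\,\inf_{\text{estimators}}\,\sup_P\,\Pr\nolimits_P(\text{loss}\ge c\varepsilon_n)>0 .
$$

A lower bound that is attained is the *minimax rate*.

### 3.2 Estimation

Let $n_z^-(y)$ count the observations with $Z=z$, $D=1$ and $Y\le y$. Let $n_z^+(y)$ be the corresponding count with $Y>y$.

**Algorithm 1 (Trimmed Distribution Regression).**

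*Step 1.* Let $\hat p_z$ be the sample frequency of $D=1$ in group $z$, and $\hat a_z=\Phi^{-1}(\hat p_z)$.

*Step 2.* If $\min_z n_z^-(y)<\log n$, set $\hat F(y)=0$. Otherwise, if $\min_z n_z^+(y)<\log n$, set $\hat F(y)=1$.

*Step 3.* At every other $y$, set $\hat F(y)=\Phi(N_{\hat a}(\hat l(y)))$, where $\hat l_z(y)=\log\{n_z^-(y)/n_z^+(y)\}$.

If $0<\hat p_0<\hat p_1<1$ fails, or a group has fewer than $\log n$ observations with $D=1$, set $\hat F(y)=1(y\ge 0)$. This event has vanishing probability. When $s_0=0$ and the middle case of $N_{\hat a}$ applies, Step 3 is the estimator of FH without covariates.

**Remark 1 (Need for Trimming).** If $0=n_0^-(y)<n_1^-(y)$, the sample version of (2) forces $\rho=1$ and $F(y)\ge1-\hat p_1$. This occurs at the lowest selected wage whenever that wage comes from group 1. In a Gaussian selection model, this has probability at least $\pi_1-o(1)$. The untrimmed estimator is therefore not uniformly consistent, however weak the sorting.

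### 3.3 Minimax Rate

**Theorem 1 (Minimax Rate for $F$).** *Let $\varepsilon_n$ be as in the table in Section 1, and let the loss be $\sup_{y\in\mathbb R}|\hat F(y)-F(y)|$.*

*(a) Algorithm 1 attains $\varepsilon_n$ over $\mathcal P_r$.*

*(b) The rate $\varepsilon_n$ is a lower bound over $\mathcal P_r$. It remains one over a subclass in which the distribution of $(S,Z)$ is known and $\rho_0(s,y)=\rho_1(s,y)\in(0,r]$ for all $s\ge s_0$ and all $y$.*

The lower bound perturbs a Gaussian selection model in its lower tail. We move $\nu(y)$ and adjust the sorting function, at every level of hours above $s_0$, so that the data of group 1 do not change at all. Only group 0, which has far fewer workers in that tail, can then detect the perturbation.

Under strong sorting, changing $F(y)$ by a constant factor in this way changes the observed density by a factor $1+O((\log n)^{-1/2})$. Detection therefore takes about $\log n$ observations in the tail. This is the source of the trimming level and of the logarithmic factor in (1).

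**Remark 2 (Instrument and Reference Threshold).** The rate does not depend on $p_1$. Under strong sorting, it deteriorates when $p_0$ falls, even though the first stage $p_1-p_0$ becomes stronger. For a given bound $r$, imposing the sorting exclusion only at a higher $s_0$ is costly for the same reason. If no bound $r<1$ is imposed, Theorem 1 rules out every polynomial rate.

**Remark 3 (Comparison with Chen, Liu and Zhang, 2025).** These authors impose the sorting exclusion at all levels of hours in place of the outcome exclusion. With $s_0=0$, Theorem 1(b) shows that imposing it at all observable levels, *in addition to* the outcome exclusion, leaves the rate unchanged.

Restrictions across levels of hours can help. Suppose that $\rho_1(s_1,\cdot)=\rho_1(s_0,\cdot)$ for some $s_1$ with $p':=\Pr(S>s_1\mid Z=1)\in(p_0,p_1)$. The two thresholds within group 1 then give system (2) with $p'$ in place of $p_0$. The proof of Theorem 1(a) applies unchanged and gives the rate corresponding to $p'$. Theorem 4(b) implies that such restrictions cannot improve the exponent.

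### 3.4 Uniform Limit Theory

**Theorem 2 (FCLT on the Real Line).** *In the regular regime, for every fixed $P\in\mathcal P_r$, the process $\sqrt n(\hat F-F)$ converges weakly in $\ell^\infty(\mathbb R)$ to a tight zero-mean Gaussian process.*

### 3.5 The Mean

A mean can be hard to estimate merely because of heavy tails. To exclude this, let $\mathcal P_r^\circ\subset\mathcal P_r$ consist of the laws for which $\nu$ is finite and

$$
\nu(y')-\nu(y)\ge (y'-y)/2\qquad\text{for all }y'>y .
$$

Then $Y^*$ is distributed as a Lipschitz function of a normal variable, so the sample mean would be root-$n$ consistent without selection. We estimate $\mathrm EY^*$ by $\int\{1(y\ge0)-\hat F(y)\}\,dy$.

**Theorem 3 (Rate for the Mean).** *Over $\mathcal P_r^\circ$, under absolute loss, the minimax rate for $\mathrm EY^*$ is $n^{-1/2}$ in the regular regime and $\delta_n/\sqrt{\log n}$ under strong sorting. The estimator above attains both. In the critical regime, $\sqrt{\log n/n}$ is a lower bound. Hence the root-$n$ rate is attainable exactly in the regular regime.*

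We do not determine the exact rate for the mean in the critical regime.

## 4 Distribution Regression with Covariates

In this section $Z=(X,Z_1)$, and $\mu,\nu,\rho$ denote finite coefficient vectors. The model of FH with the Fisher link is

$$
\Pr(S^*\le s,Y^*\le y\mid Z=z)=\Phi_2\big(-z'\mu(s),-x'\nu(y);\tanh(z'\rho(s,y))\big), \tag{3}
$$

where $z'\rho(s_0,y)=x'\rho(y)$. The target is $F(y)=\mathrm E\,\Phi(-X'\nu(y))$.

**Assumption 2 (Design).**

1. $X$ includes a constant and has compact support $\mathcal X$.
2. $Z_1$ is binary, and $\Pr(Z_1=1\mid X)$ is bounded away from 0 and 1.
3. $\mu(s_0)$ lies in a given nonempty compact set $\mathcal M$, on which the coefficient of $Z_1$ is positive.
4. $|\tanh(x'\rho(y))|\le r$ for all $x\in\mathcal X$ and all $y$, where $0<r<1$.

Fix the law of $Z$, and let $\mathcal Q_r$ be the class of laws satisfying (3) and Assumption 2.

**Theorem 4 (Minimax Exponent with Covariates).** *Consider the Kolmogorov loss over $\mathcal Q_r$.*

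*(a) There is an estimator that attains $n^{-\min(1/2,\,1-r^2)+\epsilon}$ for every $\epsilon>0$.*

*(b) For some $C$, the rate $\max\{n^{-1/2},\,n^{-(1-r^2)}e^{-C\sqrt{\log n}}\}$ is a lower bound. It remains one over a subclass in which sorting is identically $r$ and only the intercept of $\nu(\cdot)$ is unknown.*

Thus structure on the selection and sorting equations alone cannot give root-$n$ estimation on the entire line, if it admits the Gaussian model with $r^2>1/2$. The estimator in (a) uses $r$, $\mathcal M$ and $\mathcal X$. Its purpose is to establish attainability, and we make no claim about its computational cost.

## 5 Conclusion

With a binary instrument, bounded sorting and no covariates, the root-$n$ theory for the latent outcome distribution extends to the entire support when the sorting bound is below $1/\sqrt2$, and fails above it. At the boundary, it extends exactly when more than half of each instrument group exceeds the reference threshold. Trimming at $\log n$ observations is rate optimal in all cases. With covariates we have determined the exponent, and the exact subpolynomial factor remains open.

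---

# SUPPLEMENTARY MATERIAL

## A Proofs

The positive constants $c,C$ may change from line to line. They do not depend on $n$, $y$, or the law within the class. We write $f\asymp g$ if $cg\le f\le Cg$, and set $k=1-r^2$ and $\Delta=a_1-a_0$.

### A.1 Proof of Lemma 1

For $|\rho|<1$, let $\kappa=\sqrt{1-\rho^2}$ and $w_z=(a_z+\rho\nu)/\kappa$. Then

$$
G_z=\int_{-\infty}^{\nu}\phi(v)\,\Phi\Big(\frac{a_z+\rho v}{\kappa}\Big)dv,\qquad
\partial_\nu G_z=\phi(\nu)\Phi(w_z),\qquad
\partial_\rho G_z=-\frac{\phi(\nu)\phi(w_z)}{\kappa}. \tag{4}
$$

The ratio $M(w)=\Phi(w)/\phi(w)=\int_0^\infty e^{wv-v^2/2}dv$ is increasing and log-convex. For $w\le-1$, the integral gives $M(w)\le1/|w|$ and $M'(w)\ge c/w^2$. Hence $(\log M)'(w)\ge c/(1+|w|)$ for all $w$.

Put $\theta=M(w_0)/M(w_1)\in(0,1)$. Since $w_1-w_0=\Delta/\kappa$, log-convexity gives $-\log\theta\ge c\Delta/(\kappa+|a_0+\rho\nu|)$. Therefore

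$$
1-\theta\ge c/(1+|\nu|). \tag{5}
$$

**Step 1 (Existence, Uniqueness and Continuity).** Fix $g_0\in(0,p_0)$. For each $\rho\in[-1,1]$, the equation $G_0=g_0$ has a unique solution $\nu$. This solution satisfies $g_0\le\Phi(\nu)\le1-p_0+g_0$, so by compactness it is continuous in $\rho$. Along this curve, (4) gives

$$
dG_1/d\rho=\kappa^{-1}\phi(\nu)\phi(w_1)(1/\theta-1)>0 .
$$

At $\rho=-1$ we have $\Phi(\nu)=G_1=g_0$. At $\rho=1$ we have $\Phi(\nu)=1-p_0+g_0$ and $G_1=g_0+p_1-p_0$. This proves existence and uniqueness.

It also shows that, in all three cases, $N_a(l)$ comes from the unique solution in $\mathbb R\times[-1,1]$ obtained after projecting $g_1$ onto $[g_0,g_0+p_1-p_0]$. By compactness again, $N_a$ is continuous. In the middle region it is smooth in $(a,l)$, because $\theta\ne1$ makes the Jacobian nonsingular.

**Step 2 (Derivative Bound).** We claim that

$$
\min(G_z,\bar G_z)\le C\,\partial_\nu G_z/(1+|\nu|). \tag{6}
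$$

Changing the signs of $\nu$ and $\rho$ exchanges $G_z$ and $\bar G_z$ and preserves $w_z$, so assume $\rho\ge0$. Let $\bar a$ bound $|a_z|$ on $\mathcal A$.

- If $\nu\le2\bar a$, (4) gives $G_z\le\Phi(\nu)\Phi(w_z)$. Hence $G_z/\partial_\nu G_z\le M(\nu)\le C/(1+|\nu|)$.
- If $\nu>2\bar a$, then $w_z\ge0$ for $\rho\ge1/2$, and $w_z\ge-2\bar a/\sqrt3$ for $\rho<1/2$. As $\bar G_z\le\Phi(-\nu)$, we get $\bar G_z/\partial_\nu G_z\le CM(-\nu)\le C/(1+|\nu|)$.

This proves (6). Eliminating $d\rho$ with (4) gives

$$
(1-\theta)\,d\nu=\frac{dG_1}{\partial_\nu G_1}-\theta\,\frac{dG_0}{\partial_\nu G_0},
\qquad dG_z=\frac{G_z\bar G_z}{p_z}\,dl_z .
$$

Since $G_z\bar G_z/p_z\le\min(G_z,\bar G_z)$, (5) and (6) bound both partial derivatives of $N_a$ in the middle region.

In the interior of the other two regions, $N_a$ depends only on $l_0$. Its derivative is at most $\min(g_0,p_0-g_0)/\phi(N_a)\le M(-|N_a|)\le M(0)$. A line parallel to a coordinate axis meets the boundaries of the regions at most twice. Together with continuity, this proves (a).

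**Step 3 (First Stage).** We can also write $G_z=\int_{-\infty}^{a_z}\phi(v)\Phi((\nu+\rho v)/\kappa)\,dv$. For $|\rho|\le r$, the logarithmic derivative of this integrand is bounded in absolute value by $C(1+|\nu|)$ on $[a_z-1,a_z]$. Thus $G_z\ge c\,\partial_{a_z}G_z/(1+|\nu|)$, and the same holds for $\bar G_z$. It follows that

$$
\|\ell(a',\nu,\rho)-\ell(a,\nu,\rho)\|\le C(1+|\nu|)\|a'-a\| .
$$

Since $\nu=N_{a'}(\ell(a',\nu,\rho))$, part (b) follows from (a). ∎

### A.2 Notation and Auxiliary Results for Theorems 1–3

#### Gaussian tails

Let

$$
J(x,t,\rho)=\Phi_2(-x,-t;-\rho),\qquad L=\log J,\qquad Q(x,t,\rho)=\frac{x^2+2\rho xt+t^2}{2(1-\rho^2)} .
$$

Subscripts $x,t,\rho,\eta$ denote partial derivatives. In particular, $J_{xt}=e^{-Q}/(2\pi\sqrt{1-\rho^2})$.

Consider the domain $x\ge-\bar a$, $t\ge t_*$, $\rho\in[r/2,(1+r)/2]$, where $\bar a\ge\max_z|a_z|$ is fixed, and put $T=x+t$. Let $\mathcal O^j$ be the set of smooth functions on this domain whose partial derivatives of every order, including order zero, are $O(T^j)$. Orders add under multiplication. If $f\in\mathcal O^j$ and $|f|\ge cT^j$, then $1/f\in\mathcal O^{-j}$.

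The next lemma is the classical bivariate Mills ratio approximation, with control of derivatives.

**Lemma 2 (Orthant Probabilities).** *If $t_*$ is large enough, then $J\asymp T^{-2}J_{xt}$ and*

$$
L_x,L_t\in\mathcal O^1,\quad L_\rho\in\mathcal O^2,\quad L_{xt}\in\mathcal O^0,\quad -L_t\asymp T,\quad -L_\rho\asymp T^2 .
$$

*Proof.* Let $\lambda_1=Q_x=(x+\rho t)/(1-\rho^2)$ and $\lambda_2=Q_t=(t+\rho x)/(1-\rho^2)$. For large $t_*$, both lie in $\mathcal O^1$, exceed one, and are of order $T$. Direct calculation gives $Q_\rho=\lambda_1\lambda_2$. Expanding $Q$ at the corner of the orthant gives

$$
J=\frac{J_{xt}}{\lambda_1\lambda_2}\,I(\lambda_1^{-1},\lambda_2^{-1},\rho),\qquad
I(u_1,u_2,\rho)=\int_0^\infty\!\!\int_0^\infty e^{-v_1-v_2-Q(u_1v_1,u_2v_2,\rho)}\,dv_1dv_2 .
$$

The function $I$ is smooth and positive on the compact set $[0,1]^2\times[r/2,(1+r)/2]$. This proves the first claim. It also shows that the first derivatives of $R:=L+Q$ lie in $\mathcal O^0$. The remaining claims follow from $-L_x=\lambda_1-R_x$, $-L_t=\lambda_2-R_t$ and $-L_\rho=\lambda_1\lambda_2-R_\rho$. ∎

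Define $H(t)=\Phi_2(a_0,-t;-r)$ and $\sigma(t)=\phi(t)/\sqrt{H(t)}$. By Lemma 2, for $t\ge0$,

$$
H(t)\asymp(1+t)^{-2}e^{-(t-ra_0)^2/(2k)},\qquad -H'(t)/H(t)\asymp1+t, \tag{7}
$$

$$
\sigma(t)\asymp(1+t)\,e^{\alpha t^2-\beta t},\qquad \alpha=\frac{2r^2-1}{4k},\quad \beta=\frac{ra_0}{2k}. \tag{8}
$$

The regular regime is the case $\alpha<0$, or $\alpha=0<\beta$. The critical regime is the case $\alpha=0\ge\beta$.

Let $b_n=\log n/n$, and define $t_n$ by $H(t_n)=b_n$. By (7), $(t_n-ra_0)^2/(2k)=\log n-2\log\log n+O(1)$. Consequently

$$
t_n^2/2=k\log n-2k\log\log n+ra_0\sqrt{2k\log n}+O(1),
$$

and

$$
t_n\asymp\sqrt{\log n},\qquad \phi(t_n)/t_n\asymp\sigma(t_n)/\sqrt n\asymp\delta_n . \tag{9}
$$

#### An envelope for the estimation error

For $u\in[b_n,1]$, put

$$
\omega_n(u)^2=\log\big(e+\min\{\log(1/u),\log(u/b_n)\}\big),\qquad e_n(u)=\omega_n(u)/\sqrt{nu}.
$$

We have $|d\log\omega_n/d\log u|\le1/(2e)$. Hence $e_n$ is decreasing, and it changes by a factor of at most 2 when $u$ doubles. Also, $e_n(b_n)=(\log n)^{-1/2}$. Define $B_n(t)=\phi(t)\,e_n(\max\{H(t),b_n\})$ and $B_n(\infty)=0$.

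**Lemma 3 (Envelope).** *For each $\epsilon>0$ there are $C$ and $n_0$ such that, for $n\ge n_0$ and $P\in\mathcal P_r$, with probability at least $1-\epsilon$,*

$$
|\hat F(y)-F(y)|\le C\,B_n(|\nu(y)|)\qquad\text{for all }y .
$$

*Proof.* **Step 1 (Counts).** Let $U_n$ be the empirical distribution function of $n$ uniform variables. The ratio $U_n(u)/u$ is a reverse martingale. As in Wellner (1978), Doob's inequality and the binomial Chernoff bound give

$$
\Pr\Big(\sup_{b\le u\le 1}|U_n(u)/u-1|\ge v\Big)\le2e^{-nbv^2/3},\qquad 0<v\le1 .
$$

By the quantile transformation, each of the four count processes has the form $nU_n(\pi_zq(y))$, where $q$ is $G_z$ or $\bar G_z$. Let $\pi_*=\min_z\pi_z$. Apply the inequality with $b=\pi_*2^jb_n$ and $v=Ke_n(2^jb_n)$, for all $j\ge0$ such that $2^jb_n\le1$. For fixed $K$ and large $n$ we have $v\le1$. The total failure probability is at most

$$
16\sum_{j\ge0}(e+j\log2)^{-\pi_*K^2/3},
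$$

which tends to zero as $K\to\infty$.

Thus, for large $K$ and $n$, the following hold with probability at least $1-\epsilon$. First, $\|\hat a-a\|\le K/\sqrt n$. Second, every count with $q\ge b_n$ has relative error at most $2Ke_n(q)=o(1)$.

On this event, a count with $q<b_n$ is at most $(1+o(1))\pi_z\log n<\log n$. A count with $q\ge2b_n/\pi_*$ is at least $\log n$.

**Step 2 (Untrimmed Points).** Let $t=|\nu(y)|$, and let $u$ be the smallest of the four probabilities in (2). Since $\Phi_2$ is nondecreasing in each of its three arguments, $H(t)\le u\le\Phi(-t)$.

If $y$ is not trimmed, then $u\ge b_n$. Hence $t\le\sqrt{2\log n}$ and $1+t\le C/\sqrt u$. Lemma 1(b) shows that $\hat\nu=N_{\hat a}(\hat l)$ satisfies

$$
|\hat\nu-\nu|\le Ce_n(u)\le C/\sqrt{\log n}.
$$

Therefore $|\hat F-F|\le|\hat\nu-\nu|\,\phi(t)\,e^{t|\hat\nu-\nu|}\le C\phi(t)e_n(u)\le CB_n(t)$.

**Step 3 (Trimmed Points).** If $F(y)\in\{0,1\}$, the error is zero. Otherwise, suppose that $n_z^-(y)<\log n$ for some $z$. Then $H(-\nu(y))\le G_z(y)<2b_n/\pi_*$, so $\nu(y)=-t$ with $t\ge c\sqrt{\log n}$. The error is $\Phi(-t)\le C\phi(t)/\sqrt{\log n}\le CB_n(t)$. The case $n_z^+(y)<\log n$ is symmetric. ∎

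#### The perturbed laws

Let $P_0\in\mathcal P_r^\circ$ be the Gaussian selection model

$$
Y^*=U,\qquad S^*=s_0+a_Z+V,
$$

where $(U,V)$ is standard normal with correlation $r$ and is independent of $Z$.

**Lemma 4 (Perturbation).** *There are $t_0,c_0,C>0$ with the following property. Let $h\ge0$ be smooth with compact support in $[t_0,\infty)$. Put $m(t)=h(t)+|h'(t)|/t$, and suppose that $t\,m(t)\le c_0$ for $t\ge t_0$. Then there is a law $P_h\in\mathcal P_r^\circ$ such that:*

*(i) $\nu(y)=y-h(-y)$, and $(S,Z)$ has the same distribution as under $P_0$;*

*(ii) $\rho_0(s,y)=\rho_1(s,y)\in(r/2,r]$ for all $s\ge s_0$ and all $y$;*

*(iii) the laws of one observation satisfy $\chi^2(P_h,P_0)\le C\int_{t_0}^\infty m(t)^2|H'(t)|\,dt$.*

*Proof.* Use the coordinates $t=-y$ and $x=s-s_0-a_1$, so that $s\ge s_0$ means $x\ge-a_1$. Under $P_0$, the probability $\Pr(S>s,Y\le y\mid Z=z)$ equals $J(x,t,r)$ for $z=1$ and $J(x+\Delta,t,r)$ for $z=0$.

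**Step 1 (Compensating Sorting Function).** For $\eta\in[0,1]$ and large $t$, define $\varrho=\varrho(x,t,\eta)$ by

$$
L(x,t+\eta,\varrho)=L(x,t,r). \tag{10}
$$

By Lemma 2, adding $\eta$ to $t$ lowers $L$ by at most $CT$, while lowering $\rho$ from $r$ to $r/2$ raises it by at least $cT^2$. So (10) has a unique solution $\varrho\in(r/2,r]$, and this solution is smooth.

Implicit differentiation expresses each first derivative of $\varrho$ as a quotient. Its denominator is $L_\rho(x,t+\eta,\varrho)$, and its numerator is a value, or a difference of two values, of $L_x$ or $L_t$. By Lemma 2, the quotient has the form $f(x,t,\eta,\varrho)$, where $f$ and all its derivatives are bounded. By induction, all derivatives of $\varrho$ are bounded.

**Step 2 (Effect on Group 0).** Let

$$
\Gamma(x,t,\eta)=L(x+\Delta,t+\eta,\varrho)-L(x+\Delta,t,r),\qquad
L^\Delta(x,t,\rho)=\int_0^\Delta L_x(x+v,t,\rho)\,dv .
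$$

By (10), $\Gamma=L^\Delta(x,t+\eta,\varrho)-L^\Delta(x,t,r)$. Therefore

$$
\Gamma_\eta=\big(L^\Delta_t-L^\Delta_\rho L_t/L_\rho\big)(x,t+\eta,\varrho).
$$

Lemma 2 gives $L^\Delta_t\in\mathcal O^0$, $L^\Delta_\rho\in\mathcal O^1$ and $L_t/L_\rho\in\mathcal O^{-1}$. With Step 1, this shows that $\Gamma_\eta$ and all its derivatives are bounded.

Since $\Gamma(x,t,0)=0$, the function $\gamma(x,t)=\Gamma(x,t,h(t))$ satisfies

$$
|\gamma|+|\gamma_x|\le Ch,\qquad|\gamma_t|+|\gamma_{xt}|\le C(h+|h'|),
$$

uniformly in $x\ge-a_1$. Off the support of $h$, set $\gamma=0$ and $\varrho=r$.

Define $\tilde J(x,t)=J(x+\Delta,t,r)e^{\gamma(x,t)}$. With $J$ and $L$ evaluated at $(x+\Delta,t,r)$, Lemma 2 gives

$$
\frac{\tilde J_{xt}}{J_{xt}}
=e^\gamma\Big\{1+\frac{J}{J_{xt}}\big(L_x\gamma_t+L_t\gamma_x+\gamma_{xt}+\gamma_x\gamma_t\big)\Big\}
=1+O(m(t)), \tag{11}
$$

uniformly in $x$. For small $c_0$, this ratio lies in $[1/2,2]$.

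Moreover, $\tilde J$ tends to zero as $x\to\infty$ or $t\to\infty$, and it equals $J$ off the support of $h$. Hence $\tilde J$ is the orthant probability of a positive density whose marginal in $x$ is the same as that of $J_{xt}$.

**Step 3 (Completion to a Joint Law).** Let $P_h$ have the density $\tilde J_{xt}$ on $\{S^*>s_0\}$, conditional on $Z=0$. Let it agree with $P_0$ on the rest of $\{S^*>0\}$, and keep the law of $Z$.

We need $-Y^*$ to have density $\phi(t+h(t))(1+h'(t))$ in both groups. For small $c_0$, this is at least $\phi(t)/2$. On the support of $h$, the density already assigned on $\{S^*>0\}$ in group $z$ is at most

$$
2\phi(t)\,\Phi\big((s_0+a_z-rt)/\sqrt k\big)\le\phi(t)/4,
$$

provided $t_0$ is large. The remainder is therefore positive there. Elsewhere it equals its value under $P_0$. It integrates to the probability of $S^*\le0$ in group $z$ under $P_0$.

Assign this remainder to $\{S^*\le0\}$, keeping the $P_0$ conditional law of $S^*$ given $(Y^*,Z)$ and $S^*\le0$. This proves (i).

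For $s\ge s_0$, the orthant probabilities in groups 1 and 0 are now $J(x,t+h,\varrho)$ and $J(x+\Delta,t+h,\varrho)$, with the same $\varrho=\varrho(x,t,h(t))$. This proves (ii). As $\nu'\ge1/2$, we have $P_h\in\mathcal P_r^\circ$.

The observed law changes only on $\{Z=0,S>s_0\}$. Under $P_0$, the subdensity of $-Y$ on $\{S>s_0\}$ given $Z=0$ is $|H'|$. So (11) gives (iii). ∎

Write $F_h$ for the latent distribution under $P_h$, and $F_0=\Phi$. For small $c_0$,

$$
F_0(-t)-F_h(-t)\ge\tfrac12\phi(t)h(t),\qquad
\mathrm E_hY^*-\mathrm E_0Y^*\ge\tfrac12\int\phi(t)h(t)\,dt . \tag{12}
$$

We use two standard testing bounds (Tsybakov, 2009, Theorems 2.2 and 2.5). Suppose that the targets under some laws are pairwise at least $2\varepsilon$ apart. Every estimator then errs by at least $\varepsilon$ under one of the laws, with probability bounded away from zero, in either of these cases:

- There are two laws, and the Kullback–Leibler divergence between their samples is bounded.
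- There are $j_n+1$ laws, with $j_n\to\infty$, and each sample has divergence at most $(\log j_n)/10$ from the first.

The divergence between samples is at most $n\chi^2$.

### A.3 Proof of Theorem 1

**Step 1 (Upper Bound).** By definition,

$$
B_n(t)=n^{-1/2}\sigma(t)\,\omega_n(H(t))\ \text{ for }t\le t_n,\qquad
B_n(t)=\phi(t)/\sqrt{\log n}\ \text{ for }t\ge t_n .
$$

In the regular regime, (7) gives $\omega_n(H(t))\le C(1+t)$ for $t\le t_n$. Since $H(t)\le b_n$ for $t\ge t_n$,

$$
B_n(t)\le Cn^{-1/2}(1+t)\sigma(t)\qquad\text{for all }t\ge0. \tag{13}
$$

By (8), $(1+t)\sigma(t)$ is bounded, is integrable, and tends to zero.

In the critical regime, $\sigma(t)\le C\sigma(t_n)$ for $t\le t_n$, and $\omega_n\le C\sqrt{\log\log n}$. By (9), $\sup B_n\le C\delta_n\sqrt{\log\log n}$.

Under strong sorting, take $t\le t_n$ and put $v=t_n(t_n-t)$. For large $n$, (8) gives $\sigma(t)\le C\sigma(t_n)e^{-cv}$, and (7) gives $\log(H(t)/b_n)\le Cv$. Hence $B_n(t)\le C\delta_n(1+v)e^{-cv}$. Adding the range $t\ge t_n$ and using (9), we obtain

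$$
\sup_tB_n(t)\le C\delta_n,\qquad\int_0^\infty B_n(t)\,dt\le C\delta_n/t_n . \tag{14}
$$

Lemma 3 now proves (a).

**Step 2 (Lower Bound).** Fix a smooth function $\psi\ge0$ supported in $[0,1]$, with $\psi(1/2)=1$. Consider

$$
h_{\tau,A}(t)=A\,\psi(\tau(t-\tau)),
$$

which is supported in $[\tau,\tau+1/\tau]$. Here $m\le CA$, so Lemma 4 applies when $\tau\ge t_0$ and $A\tau$ is small. With (12), it gives

$$
\chi^2\le CA^2H(\tau),\qquad
\|F_h-F_0\|_\infty\ge cA\phi(\tau),\qquad
\mathrm E_hY^*-\mathrm E_0Y^*\ge cA\phi(\tau)/\tau . \tag{15}
$$

In the regular regime, take $\tau=t_0$ and $A=n^{-1/2}$. Under strong sorting, take $\tau=t_n$ and $A=c_1/t_n$, with $c_1$ small. In both cases $n\chi^2$ is bounded. The separations in Kolmogorov distance are at least $cn^{-1/2}$ and $c\delta_n$, respectively, so the two-point bound applies.

In the critical regime, let $j_n=\lfloor t_n/2\rfloor$. For $1\le j\le j_n$, take

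$$
\tau_j=t_n-2+\frac{2j}{t_n},\qquad A_j=c_1\sqrt{\frac{\log j_n}{nH(\tau_j)}} .
$$

The supports are disjoint for large $n$. Since $\tau_j\le t_n-1$, (7) gives $H(\tau_j)\ge b_ne^{ct_n}$. Hence $\max_jA_j\tau_j\to0$, and Lemma 4 applies. For small $c_1$, each of these laws has $n\chi^2\le(\log j_n)/10$ relative to $P_0$.

As $\alpha=0$ and $|\tau_j-t_n|\le 2$, (8) gives $\sigma(\tau_j)\asymp\sigma(t_n)$. By (15) and the disjoint supports, the $j_n+1$ latent distributions are pairwise separated by at least

$$
c\,\sigma(t_n)\sqrt{\log j_n/n}\asymp\delta_n\sqrt{\log\log n}.
$$

The second testing bound applies. By Lemma 4, all the laws used belong to the subclass described in (b). ∎

### A.4 Proof of Theorem 2

Let $\mathcal Y_K=\{y:|\nu(y)|\le K\}$. With probability tending to one, no point of $\mathcal Y_K$ is trimmed. The vectors $(a,\ell(a,\nu(y),\rho(y)))$, for $y\in\mathcal Y_K$, lie in a compact subset of the region where $(a,l)\mapsto N_a(l)$ is smooth.

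A Taylor expansion therefore writes $\sqrt n(\hat F-F)$ on $\mathcal Y_K$, up to a uniform $o_P(1)$ term, as a linear combination of empirical processes with bounded deterministic coefficients. These processes are indexed by the events $\{Z=z\}$, $\{Z=z,D=1\}$ and $\{Z=z,D=1,Y\le y\}$, which form a Donsker class. So $\sqrt n(\hat F-F)$ has a tight zero-mean Gaussian limit on each $\mathcal Y_K$.

Fix $\epsilon>0$. By Lemma 3 and (13), with probability at least $1-\epsilon$ for large $n$,

$$
\sup_{y\notin\mathcal Y_K}\sqrt n\,|\hat F(y)-F(y)|\le C\sup_{t>K}(1+t)\sigma(t),
$$

and the error is zero where $\nu$ is infinite. The right side tends to zero as $K\to\infty$. Thus the finite-dimensional distributions converge, and the finite partition criterion for asymptotic tightness holds on $\mathbb R$. The result follows from Theorems 1.5.4 and 1.5.6 of van der Vaart and Wellner (1996). ∎

### A.5 Proof of Theorem 3

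In $\mathcal P_r^\circ$, the preimage of an interval under $\nu$ is at most twice as long as the interval. On the event of Lemma 3,

$$
\int|\hat F-F|\,dy\le C\int B_n(|\nu(y)|)\,dy\le4C\int_0^\infty B_n(t)\,dt .
$$

The upper bounds follow from (13) and (14). The matching lower bounds follow from the two-point constructions in SM A.3 and the last inequality in (15).

In the critical regime, put $\tau=t_n/4$ and

$$
h(t)=\frac{\psi(t/\tau-1)}{t\sqrt{nH(t)}} .
$$

By (7), $t\,m(t)\le C/\sqrt{nH(t)}\le C/\sqrt{\log n}$ on the support $[\tau,2\tau]$. So Lemma 4 applies, and $n\chi^2\le C\int_\tau^{2\tau}dt/t\le C$. In this regime $\sigma(t)\ge ct$, by (8). Hence (12) gives

$$
\mathrm E_hY^*-\mathrm E_0Y^*\ge\frac1{2\sqrt n}\int\psi(t/\tau-1)\frac{\sigma(t)}t\,dt\ge\frac{c\tau}{\sqrt n}\asymp\sqrt{\frac{\log n}n}.
$$

The two-point bound completes the proof. ∎

### A.6 Proof of Theorem 4

**Step 1 (Lower Bound).** Fix $\mu\in\mathcal M$, and let $S^*=s_0+Z'\mu+V$, with $(U,V)$ as before. For every smooth increasing bijection $\mathcal T$ of $\mathbb R$, the law with $Y^*=\mathcal T(U)$ belongs to $\mathcal Q_r$. Its sorting parameter is $r$, and $\mathcal T$ affects only the intercept of $\nu$. Comparing the identity with $\mathcal T(u)=u+n^{-1/2}$ gives the lower bound $n^{-1/2}$.

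Next, let $\bar a$ bound $s_0+|Z'\mu|$, and put $\tau=r\bar a+\sqrt{2k\log n}$. Compare the identity with a map $\mathcal T$ that equals the identity on $[-\tau,\infty)$ and has $\mathcal T(-\tau-1)=-\tau-2$.

If both observations are built from the same $(U,V,Z)$, they differ only when $S>0$ and $U<-\tau$. By Lemma 2, this has probability at most $\Phi_2(\bar a,-\tau;-r)=o(1/n)$. The total variation distance between the samples therefore tends to zero. At $y=-\tau-2$, the latent distributions differ by

$$
\Phi(-\tau-1)-\Phi(-\tau-2)\ge n^{-k}e^{-C\sqrt{\log n}} .
$$

This proves (b).

**Step 2 (A Hölder Bound).** Fix $0<\xi<\min(1,2k)$. Consider two parameter points $(a,\nu,\rho)$ and $(a',\nu',\rho')$ of the scalar system (2), with $a,a'\in\mathcal A$ and $|\rho|,|\rho'|\le r$. Let $d$ be the Euclidean distance between the square roots of their six probabilities $(1-p_z,G_z,\bar G_z)_{z=0,1}$. We claim that

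$$
|\Phi(\nu)-\Phi(\nu')|\le Cd^{\,\xi}. \tag{16}
$$

Use (7) with the smallest $a_0$ in $\mathcal A$. Since $\xi<2k$, we have $\phi(t)\le CH(t)^{\xi/2}$ for $t\ge0$. Thus, for each $z$,

$$
\Phi(\nu)\le CG_z^{\xi/2},\qquad\Phi(-\nu)\le C\bar G_z^{\xi/2},\qquad\phi(\nu)\le C\min(G_z,\bar G_z)^{\xi/2}, \tag{17}
$$

and likewise at the primed point. Let $u$ be the smallest of the eight numbers $G_z,\bar G_z,G_z',\bar G_z'$.

If $u\le4d^2$, one of these probabilities and its counterpart are both at most $9d^2$. Then (16) follows from (17).

If $u>4d^2$, corresponding probabilities are within a factor $9/4$ of each other, and the logits differ by at most $Cd/\sqrt u$. Also, $\|a-a'\|\le Cd$ and $1+|\nu|\le C/\sqrt u$. Lemma 1(b) gives $|\nu-\nu'|\le Cd/\sqrt u\le C$. On the segment between $\nu$ and $\nu'$, it follows that $\phi\le C\max\{\phi(\nu),\phi(\nu')\}\le Cu^{\xi/2}$. The left side of (16) is then at most $Cd\,u^{(\xi-1)/2}\le Cd^{\,\xi}$.

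**Step 3 (An Estimator Based on Pairwise Tests).** The construction follows the idea of Baraud, Birgé and Sart (2017). Let $\Theta$ be the set of coefficient vectors $\vartheta=(\mu,\nu,\rho)$ with $\mu\in\mathcal M$ and $|\tanh(x'\rho)|\le r$ on $\mathcal X$.

At a threshold $y$, an observation $W$ falls in one of the cells $\{D=0\}$, $\{D=1,Y\le y\}$ and $\{D=1,Y>y\}$. Let $q_{\vartheta,y}(W)$ be the probability that $\vartheta$ assigns to that cell, given $Z$. With $\mathbb P_n$ the empirical measure, put

$$
f_{\vartheta,\vartheta',y}=\frac{q_{\vartheta',y}-q_{\vartheta,y}}{q_{\vartheta',y}+q_{\vartheta,y}},\qquad
\Upsilon_y(\vartheta)=\sup_{\vartheta'\in\Theta}\mathbb P_nf_{\vartheta,\vartheta',y}.
$$

Let $\hat\vartheta_y$ minimize $\Upsilon_y$ over $\Theta$ to within $1/n$, and set $\hat F(y)=\mathbb P_n\Phi(-X'\hat\nu_y)$.

**Step 4 (Uniform Deviations).** The function $(a,b,v)\mapsto\Phi_2(a,b;\tanh v)$ is Pfaffian on $\mathbb R^3$. Indeed, $\exp$, $1/\cosh$ and $\Phi$ are Pfaffian, and its three partial derivatives are

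$$
\phi(a)\Phi(b\cosh v-a\sinh v),\qquad
\phi(b)\Phi(a\cosh v-b\sinh v),\qquad
\frac{\phi(a)\phi(b\cosh v-a\sinh v)}{\cosh v}.
$$

The real field expanded by everywhere-defined Pfaffian functions is o-minimal (Wilkie, 1999). Every definable family of sets in an o-minimal structure is a VC class (Laskowski, 1992). Hence the sets $\{\pm f>v\}$ form a VC class, as $f$ ranges over the functions $f_{\vartheta,\vartheta',y}$ and $\Phi(-x'\nu)$.

For a VC class, the relative deviation inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) gives, with probability at least $1-1/n$,

$$
|\mathbb P_nA-PA|\le C\big(\sqrt{b_nPA}+b_n\big)\qquad\text{for all sets }A\text{ in the class}.
$$

Integrate this over the levels $v\in(0,1)$, using $|f|\le1$ and

$$
\int_0^1\sqrt{P(|f|>v)}\,dv\le1/n+(Pf^2)^{1/2}\log n .
$$

With $\zeta_n^2=(\log n)^3/n$, we obtain, simultaneously for all these $f$,

$$
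|\mathbb P_nf-Pf|\le C\big\{\zeta_n(Pf^2)^{1/2}+\zeta_n^2\big\}. \tag{18}
$$

**Step 5 (Upper Bound).** Let $\vartheta_y$ be the true coefficient vector. Write $q_j$ and $q_j'$ for the three cell probabilities given $Z$ under $\vartheta_y$ and $\vartheta'$, and put

$$
\mathcal D_y^2(\vartheta')=\mathrm E\sum_j\frac{(q'_j-q_j)^2}{q'_j+q_j}.
$$

For $f=f_{\vartheta_y,\vartheta',y}$, the identity $\sum_j(q_j'-q_j)=0$ gives $Pf=-\mathcal D_y^2/2$. Also, $Pf^2\le\mathcal D_y^2$. By (18),

$$
\mathbb P_nf\le-\mathcal D_y^2(\vartheta')/4+C\zeta_n^2 .
$$

Hence $\Upsilon_y(\vartheta_y)\le C\zeta_n^2$. Since $f$ is antisymmetric in its two parameters, we also have $\Upsilon_y(\hat\vartheta_y)\ge\mathcal D_y^2(\hat\vartheta_y)/4-C\zeta_n^2$. It follows that $\sup_y\mathcal D_y^2(\hat\vartheta_y)\le C\zeta_n^2$.

For each $x\in\mathcal X$, apply (16) to the indices generated by $\vartheta_y$ and $\hat\vartheta_y$ at the two values of $Z_1$. Assumption 2 supplies a compact set $\mathcal A$ that works for all $x$. The overlap condition gives $\mathrm E\,d(X)^2\le C\mathcal D_y^2(\hat\vartheta_y)$. By Jensen's inequality and (18), with probability at least $1-1/n$,

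$$
\sup_y|\hat F(y)-F(y)|\le C\zeta_n^{\,\xi}.
$$

The estimator does not depend on $\xi$, and $\xi<\min(1,2k)$ was arbitrary. This proves (a). ∎
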